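# Automata Learning of Preferences from an Optimal Number of Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference over temporal goals can be represented by a Preference Deterministic Finite Automaton (PDFA). Rahmani and Fu showed that the canonical PDFA can be computed in cubic time from a set of pairwise comparisons that meets four conditions. For $n$ states and $k$ letters, these conditions can require $\Omega(kn^2)$ comparisons, and adding correct comparisons can make their algorithm fail. We give a learner that succeeds on every sample covered by their theorem, in time $O(nN\log N)$ on a sample of size $N$. It also succeeds on every consistent superset of a sample of $O(kn\log(2d)+nd+c)$ comparisons, where $d$ is the largest number of states sharing a rank and $c$ is the number of cover pairs in the order on ranks. We prove that this size is optimal, up to a constant factor, among all learners that retain the guarantee of Rahmani and Fu. Without that guarantee the optimal size is $\Theta(kn\log(2d)+c)$, and a variant of our learner attains it. Both lower bounds hold regardless of running time.

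## 1 Introduction

An autonomous system that acts for a person needs to know which of its behaviors that person favors. In sequential tasks a behavior is a sequence of events, and the person may find some pairs of behaviors incomparable. A PDFA records such a preference: an automaton sorts the sequences into ranks, and a partial order compares the ranks.

Rahmani and Fu [14] introduced the problem of inferring a PDFA from pairwise comparisons. In their motivating example, a supervisor compares the orders in which a robot pollinates flowers. Their main result [14, Theorem 3] is that state merging recovers the canonical PDFA from any sample satisfying four conditions. We call such a sample *RF-characteristic*.

Every comparison costs the supervisor effort, and the alphabet is often large, since its letters are sets of atomic propositions. The learner also cannot prevent the supervisor from supplying more data than it needs. This leads to two questions. (1) How few comparisons guarantee success, whatever correct comparisons accompany them? (2) Can an efficient learner attain that number and still succeed on all RF-characteristic samples?

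**Related work.** Characteristic samples that tolerate additional data go back to Gold [4] and were formalized by de la Higuera [6]. For DFAs, the constructions of Gold and of Oncina and García [13] use a distinguishing suffix for each pair of a state and a transition, which gives $O(kn^2)$ words. The conditions of [14] follow this pattern. Halving arguments [1], recently used for characteristic samples in [17], give samples of small cardinality but do not supply an efficient learner.

Another route is to replay an active learner on the sample [5, 3]. The standard active DFA learners ask $O(kn^2)$ queries when counterexamples are short [15, 18], so this route is also quadratic. Birkendorf, Böker and Simon [2] learn DFAs from fewer than $kn^2$ smallest counterexamples, and leveled DFAs from $(1+o(1))kn\log n$. Hsiung, Biswas and Chaudhuri [8] learn totally ordered preferences from preference and equivalence queries.

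Our learner also replays an active procedure, built from the discrimination trees of Kearns and Vazirani [10] and the counterexample decomposition of Rivest and Schapire [15]. Most answers, however, are left out of the sample and are reconstructed by rules that additional data cannot mislead. The count uses the smaller-half and heavy-child arguments of [7, 16]. Our general lower bound combines the edge counting of Kirkpatrick, Simon and Zilles [11] with the idea, known from the VC dimension of automata [9], of storing several bits in each transition.

Call a learner *conservative* if it succeeds on all RF-characteristic samples. Our contributions are as follows.

- We prove that every learner needs $\Omega(kn\log(2d)+c)$ comparisons in the worst case, and that every conservative learner also needs $\Omega(nd)$ (Section 3).
- We present a conservative learner $\mathsf L_1$ and a variant $\mathsf L_0$ (Section 4).
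- We prove that they match the respective lower bounds and run in time $O(nN\log N)$ (Section 5). The result for $\mathsf L_1$ strictly strengthens the learning guarantee of [14, Theorem 3].

| Learner | Conservative | Tolerates added data | Worst-case comparisons | Time |
|---|---|---|---|---|
| Rahmani–Fu | yes | no | $\Omega(kn^2)$ | $O(m^3k^2+\lvert S\rvert^3)$ |
| $\mathsf L_1$ | yes | yes | $\Theta(kn\log(2d)+nd+c)$ | $O(nN\log N)$ |
| $\mathsf L_0$ | no | yes | $\Theta(kn\log(2d)+c)$ | $O(nN\log N)$ |

Here $m$ is the total length of the words in the sample $S$, and $N=m+|S|$. Since $d\le n$ and $c\le n^2/4$, the learner $\mathsf L_1$ never needs more than $O(kn\log n+n^2)$ comparisons. Section 6 works through an example, and Section 7 concludes.

## 2 Preliminaries

**Notations.** The alphabet $\Sigma$ has $k$ letters and is known to the learner. The empty word is $\epsilon$. Words are ordered first by length and then lexicographically, and "least" refers to this order. Logarithms are to base 2.

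**Definition 1.** A *PDFA* $\mathcal A=\langle Q,\Sigma,\delta,q_0,O,\succeq,\lambda\rangle$ consists of a finite, complete, deterministic transition system $\langle Q,\Sigma,\delta,q_0\rangle$, a partially ordered set $\langle O,\succeq\rangle$ of *ranks*, and a surjection $\lambda:Q\to O$.

The rank of a word $w$ is $\lambda(\delta(q_0,w))$. We write $w\sim w'$ if the two words have the same rank, and $w\succ w'$ if the rank of $w$ is strictly higher. Two PDFAs are *equivalent* if they induce the same preorder on words.

Write $u\equiv v$ if $uy\sim vy$ for all $y$. Words reaching the same state are related by $\equiv$, and the classes of $\equiv$ form the states of an equivalent PDFA. This *canonical* PDFA is therefore the unique smallest one, up to isomorphism.

For a canonical PDFA, $n$ is the number of states and $d$ is the largest number of states with the same rank. We let $c$ count the *cover pairs*, that is, the pairs $o\succ o'$ with no rank strictly between them. These pairs form a triangle-free graph, so $c\le n^2/4$. The class $\mathcal C(n,k,d,c)$ consists of the canonical PDFAs over $\Sigma$ whose parameters are at most $n$, $d$ and $c$.

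**Definition 2.** A *sample* is a finite set $S\subseteq\Sigma^*\times\Sigma^*\times\{0,1,\perp\}$. The triples $(w,w',0)$, $(w,w',1)$ and $(w,w',\perp)$ assert $w\sim w'$, $w\succ w'$ and incomparability, respectively. The sample is *consistent* with $\mathcal A$ if all its assertions hold in $\mathcal A$.

We write $\operatorname{cmp}(w,w')$ for the true triple on $w$ and $w'$, with the words exchanged if $w'\succ w$. Let $W_S$ be the set of words occurring in $S$, and $P_S$ the set of their prefixes. Put $m=\sum_{w\in W_S}|w|$ and $N=m+|S|$. The input lists each word once, and the triples refer to this list.

The *components* of $S$ are the connected components of the graph on $W_S$ whose edges are the triples labeled $0$. The closure $S^\circ$ is obtained from $S$ by reflexivity of indifference on $W_S$, symmetry of indifference and incomparability, transitivity of indifference and strict preference, and substitution of indifferent words. A PDFA consistent with $S$ is consistent with $S^\circ$. Also, $(w,w',0)\in S^\circ$ exactly when $w$ and $w'$ lie in one component.

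For a canonical $\mathcal A$, let $\mathrm{SP}$ contain the least word reaching each state, and let $\mathrm{NU}=\{\epsilon\}\cup\mathrm{SP}\cdot\Sigma$. The set $\mathrm{SP}$ is prefix-closed, so $\mathrm{SP}\subseteq\mathrm{NU}$.

**Definition 3 ([14]).** A sample $S$ consistent with a canonical $\mathcal A$ is *RF-characteristic* for $\mathcal A$ if:

1. $\mathrm{NU}\subseteq P_S$;
2. whenever $w\in\mathrm{SP}$ and $x\in\mathrm{NU}$ reach different states, there is a $y$ such that $S^\circ$ has a triple labeled $1$ or $\perp$ on the words $wy,xy\in W_S$;
3. every state is reached by a word of $W_S$; and
4. $S^\circ$ contains every true indifference and strict preference between words of $W_S$.

A *learner* is any map from samples to PDFAs.

**Definition 4 ([4, 6]).** A sample $T$ consistent with $\mathcal A$ is *characteristic* for $\mathcal A$ and a learner if the learner returns a PDFA equivalent to $\mathcal A$ on every $S\supseteq T$ consistent with $\mathcal A$.

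The algorithm of [14] has no characteristic sample in this sense, for any target. Given $T$, choose distinct words $w_1,\dots,w_4\notin W_T$ of one rank, and add $(w_1,w_2,0)$ and $(w_3,w_4,0)$. That algorithm assigns different ranks to different components, so its output has $w_1\not\sim w_3$.

> **Problem.** Find the smallest possible worst-case size of characteristic samples on $\mathcal C(n,k,d,c)$, both for conservative learners and for arbitrary learners, and attain it in polynomial time.

## 3 Hardness of learning from few comparisons

Throughout this section $k\ge2$, and $a,b$ are two letters of $\Sigma$. We first measure the cost of Definition 3 itself.

**Proposition 1.** For every $n\ge3$, some canonical PDFA with $n$ states and two ranks has no RF-characteristic sample with fewer than $(k-1)(n-1)^2/2$ triples.

**Proof.** Let $a^{n-2}$ be strictly preferred to all other words, which are mutually indifferent. The states are the classes of $a^0,\dots,a^{n-2}$ and a sink. Take $0\le i,j\le n-2$ and a letter $\sigma\ne a$. The only suffix distinguishing $a^i\sigma\in\mathrm{NU}$ from $a^{n-2-j}\in\mathrm{SP}$ is $a^j$. Condition 2 therefore puts all the words $a^i\sigma a^j$ in $W_S$, and a triple contains at most two of them. ∎

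We next consider arbitrary learners. Given PDFAs $\mathcal A_x$ indexed by $x\in\{0,1\}^D$, call a pair of words *sensitive* to $j$ if flipping $x_j$ changes their comparison for some $x$. A triple is sensitive to $j$ if its pair of words is.

**Lemma 1.** Suppose that every pair is sensitive to at most two coordinates, and that flipping one coordinate always yields an inequivalent PDFA. Then for every learner there is an $x$ such that every characteristic sample for $\mathcal A_x$ has at least $D/4$ triples that are sensitive to some coordinate.

**Proof.** Otherwise, choose for each $x$ a characteristic sample $T_x$ with fewer such triples. Let $x$ and $x'$ differ only in coordinate $j$. If no triple of $T_x\cup T_{x'}$ were sensitive to $j$, this union would be consistent with both PDFAs. The learner's output on it would then be equivalent to both, which is impossible.

So each of the $D2^{D-1}$ edges of the cube can be charged to a triple, at one of its endpoints, that is sensitive to its direction. Each triple of each $T_x$ is charged at most twice. The total charge is thus less than $2\cdot2^D\cdot D/4$, a contradiction. ∎

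**Theorem 1.** Let $n\ge4$, $1\le d\le n$ and $0\le c\le n^2/4$. For every learner there is an $\mathcal A\in\mathcal C(n,k,d,c)$ such that every characteristic sample for $\mathcal A$ has $\Omega(kn\log(2d)+c)$ triples that each contain a word of length at least $n/4$.

**Proof.** We apply Lemma 1 to one family for each term and take the larger bound.

*First term.* Put $s=\lfloor n/2\rfloor$ and $h=\lfloor\log\min(2d,n/2)\rfloor$. Then $h\ge\max(1,\log d-2)\ge\frac14\log(2d)$. Take a path of $s$ states, reached by $a^0,\dots,a^{s-1}$, each with its own rank. Add a state for each $\beta_1\cdots\beta_h\in\{0,1\}^h$. This state has rank $\beta_1$ and moves to $\beta_2\cdots\beta_h0$ on every letter. Distinct ranks are incomparable.

Call $a^i\sigma$ an *exit* if $\lfloor n/4\rfloor\le i<s$ and $\sigma\ne a$. Each exit leads to a freely chosen state in $\{0,1\}^h$, and all remaining transitions lead to $0^h$. These choices form a vector $x$ of
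$$D=(k-1)\lceil s/2\rceil h=\Omega(kn\log(2d))$$
bits. There are at most $n$ states, and at most $2^{h-1}\le d$ of each rank. Passing to the canonical PDFA only deletes and merges states, so the result lies in $\mathcal C(n,k,d,0)$.

If $e$ is an exit and $|y|=j-1<h$, the rank of $ey$ is the $j$th bit chosen for $e$. The rank of every other word is independent of $x$. Hence a pair is sensitive to at most two coordinates, and a sensitive pair contains a word of length at least $n/4$. Flipping that bit changes whether $ey\sim a^s$, so Lemma 1 applies.

*Second term.* Take states $0,\dots,n-1$, each with its own rank, starting at $0$. Every letter sends $i$ to $\min(i+1,n-1)$. Fix $c$ pairs $(i,j)$ with $j<\lfloor n/2\rfloor\le i$. Let $x\in\{0,1\}^c$ select those for which $i\succ j$, and leave all other distinct ranks incomparable. Each choice gives a different preference in $\mathcal C(n,k,1,c)$. A pair of words is sensitive to at most one coordinate, and if it is, one of its words has length at least $\lfloor n/2\rfloor$. Lemma 1 applies again. ∎

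Conservative learners face a further obstacle. A characteristic sample must not extend to a sample that is consistent with the target but RF-characteristic for a different PDFA.

**Theorem 2.** For the same parameters and every conservative learner, there is an $\mathcal A\in\mathcal C(n,k,d,c)$ all of whose characteristic samples have $\Omega(kn\log(2d)+nd+c)$ triples.

**Proof.** By Theorem 1, it suffices to prove the bound $\Omega(nd)$ for $d\ge10$.

*The target.* Let $M=2^\ell$ and $g$ be the largest powers of two not exceeding $n/5$ and $d/5$, respectively. Then $2\le g\le M$. Divide $\{a,b\}^\ell$ into groups of $g$ words, and number the words $u$ within each group by $\iota(u)\in\{1,\dots,g\}$. The states of $\mathcal A$ are as follows.

- Each word of $\{a,b\}^{<\ell}$ reaches its own *tree state*, which has its own rank.
- Each $u\in\{a,b\}^\ell$ reaches a state $p_u$. The letter $a$ swaps $p_u$ with a second state $p'_u$, and $b$ sends $p_u$ to $f_{\iota(u)}$. The $2g$ states of a group share a rank that no other state has.
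- There are states $f_0,\dots,f_g$ and a sink. The letter $a$ sends $f_i$ to $f_{i-1}$ for $i\ge1$. The state $f_0$ has its own rank, while $f_1,\dots,f_g$ and the sink share one further rank.

All other transitions lead to the sink, and distinct ranks are incomparable. There are $3M+g+1\le n$ states, and at most $2g\le d$ of each rank.

*The competitors.* For distinct $u,v$ in one group, obtain $\mathcal A_{uv}$ by deleting $p'_u$ and $p'_v$ and letting $a$ swap $p_u$ with $p_v$. The words whose rank changes are exactly those in
$$\Delta_{uv}=ua(aa)^*ba^{\iota(v)}\ \cup\ va(aa)^*ba^{\iota(u)}.$$
A word of this set determines $\{u,v\}$, so these $M(g-1)/2$ sets are pairwise disjoint. The two PDFAs are inequivalent, because $uaba^{\iota(v)}\sim uba^{\iota(u)}$ holds only in $\mathcal A_{uv}$.

Define the *signatures* of $p_x$, $p'_x$ and $f_i$ to be $ba^{\iota(x)}$, $aba^{\iota(x)}$ and $a^i$, respectively. In both PDFAs, the signature of a state leads to $f_0$ from that state and from no other state of the same rank. Of any two distinct states with equal rank, at least one has a signature. All states are reachable, so both PDFAs are canonical.

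*Meeting Definition 3 outside $\Delta_{uv}$.* Let $\mathrm{SP}$ and $\mathrm{NU}$ refer to $\mathcal A_{uv}$. The least words reaching $p_u$ and $p_v$ are $u$ and $v$, so $ua,va\notin\mathrm{SP}$. Hence the only words of $\mathrm{NU}$ that can be prefixes of words in $\Delta_{uv}$ are $u,v,ua,va$ and words reaching tree states. In particular, $\mathrm{NU}\cap\Delta_{uv}=\emptyset$.

Let $w\in\mathrm{SP}$ and $x\in\mathrm{NU}$ reach different states. We find a $y$ such that $wy$ and $xy$ have different ranks and lie outside $\Delta_{uv}$.

- If $w$ and $x$ have different ranks, take $y=\epsilon$.
- If both have the rank of the sink, take the signature of one of their states. Neither word is a prefix of a word in $\Delta_{uv}$.
- Otherwise they have the rank of a group. Take the signature of the state of $w$. Suppose that $x'y\in\Delta_{uv}$ for some $x'\in\{w,x\}$. By symmetry we may assume $x'\in\{u,ua\}$, so the group is that of $u$ and $v$. If $x'=u$, then $y=aba^{\iota(v)}$, which would mean that $w$ reaches the deleted state $p'_v$. If $x'=ua$, then $x'=x$ and $y=ba^{\iota(v)}$, so both $w$ and $x$ reach $p_v$. Both cases are impossible.

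*Conclusion.* Let $T$ be characteristic for $\mathcal A$, and suppose that $W_T$ misses some $\Delta_{uv}$. Let $W$ consist of $W_T$, $\mathrm{NU}$ and all the words $wy,xy$ just chosen. Let $S$ contain all true triples on $W$. Since $W$ misses $\Delta_{uv}$, these triples are the same for $\mathcal A$ and $\mathcal A_{uv}$.

Thus $S$ contains $T$, is consistent with $\mathcal A$, and is RF-characteristic for $\mathcal A_{uv}$. The learner's output on $S$ would be equivalent to both PDFAs, a contradiction. So $W_T$ meets every $\Delta_{uv}$, and $|T|\ge M(g-1)/4\ge nd/800$. ∎

## 4 Algorithm Description

The learners use three procedures. Order turns a transition system into a PDFA, while Grow and Fold construct transition systems.

**The procedure Order.** Given a transition system $H$ and a sample $S$, form a digraph on the states of $H$. For each $(w,w',1)\in S$, draw an arc from the state of $w$ to the state of $w'$. For each $(w,w',0)\in S$, draw arcs in both directions. Then $\mathrm{Order}(H,S)$ is the PDFA on $H$ whose ranks are the strongly connected components, with $o\succeq o'$ when $o'$ is reachable from $o$.

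**The procedure Grow.** We first describe Grow in terms of five questions about the target, and then explain how the sample answers them. The procedure maintains:

- a prefix-closed set $B$ of words, which serve as states;
- a set $Z\subseteq B$ of rank representatives;
- a binary tree for each $z\in Z$, such that the leaves of all the trees are the elements of $B$; and
- a partial map $\tau:B\Sigma\to B$.

We write $\rho(u)$ for the representative whose tree contains the leaf $u$. Each inner node carries a *test* $(y,z)\in\Sigma^*\times Z$ and has a yes-child and a no-child. A word $t$ passes this test if $ty\sim z$.

**Algorithm 1 (Grow).**

1. Set $B=Z=\{\epsilon\}$, with a single one-leaf tree.
2. While $\tau$ is undefined somewhere on $B\Sigma$, take the least such word $t$ and ask **(Q1)** which element of $Z$, if any, is indifferent to $t$.
   - If there is none, add $t$ to $B$ and $Z$ with a one-leaf tree, and set $\tau(t)=t$.
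   - Otherwise descend the tree of that element, asking at each inner node **(Q2)** whether $t$ passes its test. Set $\tau(t)$ to the leaf reached.
3. Let $H$ have states $B$, initial state $\epsilon$, and transitions $(u,\sigma)\mapsto\tau(u\sigma)$. Write $[w]$ for the state reached by $w$. Ask **(Q3)** for the least *counterexample*, that is, the least $w$ with $w\not\sim\rho([w])$. If there is none, return $H$.
4. Write $w=\sigma_1\cdots\sigma_\ell$, $z=\rho([w])$ and $w_i=[\sigma_1\cdots\sigma_i]\sigma_{i+1}\cdots\sigma_\ell$. Ask **(Q4)** for the least $i\ge1$ with $w_i\sim z$. Put
$$t=[\sigma_1\cdots\sigma_{i-1}]\sigma_i,\qquad u=\tau(t),\qquad y=\sigma_{i+1}\cdots\sigma_\ell.$$
5. Let $K=\tau^{-1}(u)$, and ask **(Q5)** which words of $K$ pass $(y,z)$. Replace the leaf $u$ by a node with this test, with yes-child $u$ and no-child $t$. Add $t$ to $B$, and set $\tau(t')=t$ for each $t'\in K$ that does not pass. Go to step 2.

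Define $\operatorname{ans}(w,z)$ to be *yes* if $S$ has a triple labeled $0$ on these two words, in either order. Failing that, it is *no* if $S$ has some other triple on them, and *unknown* if $S$ has none. The questions are answered by the following rules.

- **(R1)** Fail if $t\notin W_S$. Otherwise answer with the least $z\in Z$ for which $\operatorname{ans}(t,z)$ is yes, or "none" if there is no such $z$.
- **(R2)** At a test $(y,z)$, use $\operatorname{ans}(ty,z)$ if it is known. Otherwise move to the *default child*, the one that currently has more leaves. Ties go to the yes-child.
- **(R3)** Answer with the least $w\in W_S$ for which $\operatorname{ans}(w,\rho([w]))$ is no, or "none" if there is no such $w$.
- **(R4)** Answer with the least $i\ge1$ for which $\operatorname{ans}(w_i,z)$ is yes. Fail if there is none.
- **(R5)** List $K$ in increasing order, and use $\operatorname{ans}(t'y,z)$ wherever it is known. For the other words, use the majority answer on the longest initial segment of $K$ whose answers are all known. Ties count as yes.

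The procedure also fails in step 5 if $t\in B$ already, if $t$ is declared to pass, or if $u\ne\epsilon$ is declared not to pass. So, on any input, each execution of step 5 enlarges $B$, and $B\subseteq W_S\cup\{\epsilon\}$.

The initial segment in (R5) matters. A majority over all known answers would depend on where additional comparisons happen to fall. The majority over any sufficiently long initial segment is the true one.

**The procedure Fold.** Call $x,x'\in P_S$ *separated* if, for some $y$, the words $xy$ and $x'y$ lie in different components of $S$. Fold follows Gold's method [4]. It starts with $B=\{\epsilon\}$ and repeatedly takes the least unprocessed $t\in B\Sigma$. It fails if $t\notin P_S$. If $t$ is separated from all of $B$, it adds $t$ to $B$ and sets $\tau(t)=t$. Otherwise it sets $\tau(t)$ to the least element of $B$ not separated from $t$. It returns the transition system defined by $\tau$.

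**Algorithm 2 (the learner $\mathsf L_1$).**

1. Run Grow with the following *guard*: fail if a word about to enter $B$ is not separated from every current element of $B$. If it returns $H$ and $\mathrm{Order}(H,S)$ is consistent with $S$, output this PDFA.
2. Otherwise run Fold. If it returns $H$ and $\mathrm{Order}(H,S)$ is consistent with $S$, output this PDFA.
3. Otherwise output $\mathrm{Order}(H,S)$, where $H$ is the prefix tree of $W_S\cup\{\epsilon\}$ completed by a sink.

The learner $\mathsf L_0$ is the same, without the guard and without step 2.

## 5 Identification in the limit

Fix a canonical target $\mathcal A$ with parameters $n,d,c$. The *exact run* is the run of Algorithm 1 in which every question receives its true answer. The argument has the following parts.

- Lemmas 2 and 3 analyze Order and the exact run.
- Lemmas 4 and 5 show that a small sample forces Grow to follow the exact run.
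- Lemma 6 shows that $\mathsf L_1$ is conservative.
- Lemma 7 bounds the running time.

**Lemma 2.** Let $S$ be consistent with a PDFA $\mathcal A'$ whose transition system is $H$. Then every weak preference of $\mathrm{Order}(H,S)$ holds in $\mathcal A'$, and $\mathrm{Order}(H,S)$ is consistent with $S$.

**Proof.** Every arc, and hence every path, leads from a state to one of equal or lower rank in $\mathcal A'$. This proves the first claim. Each triple requires certain weak preferences to hold and others to fail. The arcs supply the former. The latter fail in $\mathcal A'$, so they fail in $\mathrm{Order}(H,S)$ by the first claim. ∎

**Lemma 3.** The exact run meets none of the failure conditions of step 5 and returns the transition system of $\mathcal A$. Throughout, $|B|\le n$ and every tree has at most $d$ leaves. Every counterexample selected has length less than $2n$.

**Proof.** We maintain three invariants.

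1. The elements of $Z$ have distinct ranks, $u\sim\rho(u)$ for $u\in B$, and $t\sim\tau(t)$ wherever $\tau$ is defined.
2. The true test results lead each $u\in B$ from the root of its tree to the leaf $u$. They lead each $t$ in the domain of $\tau$ to the leaf $\tau(t)$.
3. $\tau(u)=u$ for all $u\in B\setminus\{\epsilon\}$.

Step 2 preserves these by construction. In step 4 we have $w_0=w\not\sim z$ and $w_\ell=[w]\sim z$. So $i$ exists, and
$$ty=w_{i-1}\not\sim z,\qquad uy=w_i\sim z.$$
Thus $u$ passes the new test and $t$ does not. In particular $t\ne u=\tau(t)$, so $t\notin B$. Step 5 sorts $K$ by the true results, and therefore preserves the invariants.

Leaves of different trees have different ranks. Two leaves of one tree disagree on the test at their lowest common ancestor. The elements of $B$ therefore reach distinct states of $\mathcal A$, which gives both size bounds and termination.

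At termination, $w\sim\rho([w])$ for all $w$. Giving each state of $H$ its true rank thus yields a PDFA equivalent to $\mathcal A$ with at most $n$ states. This PDFA is isomorphic to $\mathcal A$.

For the length bound we use Moore's theorem [12]: in a deterministic machine with $s$ states and outputs on states, any two distinguishable states are distinguished by a word of length less than $s$. Apply it to the disjoint union of $\mathcal A$ and the current $H$, with the true ranks as outputs. ∎

**Definition 5.** The sample $T_0(\mathcal A)$ consists of the following triples, collected along the exact run.

1. For each (Q1), the triple $\operatorname{cmp}(t,z)$ if the answer is $z$, and $\operatorname{cmp}(t,\epsilon)$ if it is "none".
2. For each (Q2) at a test $(y,z)$ where $t$ moves to the non-default child, the triple $\operatorname{cmp}(ty,z)$.
3. For each counterexample selected, $\operatorname{cmp}(w,z)$ and $\operatorname{cmp}(w_i,z)$, with $z$ and $i$ as in step 4.
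4. For each (Q5), let $s$ words of $K$ have the less frequent answer, breaking a tie arbitrarily. Include $\operatorname{cmp}(t'y,z)$ for these $s$ words and for the first $\min(|K|,2s+1)$ words of $K$.
5. For each cover pair, the triple $(z,z',1)$ on its representatives.

The sample $T_1(\mathcal A)$ contains $T_0(\mathcal A)$. It also contains $\operatorname{cmp}(uy,z)$ for every leaf $u$ of the final forest and every test $(y,z)$ above $u$.

**Lemma 4.** Both samples can be computed from $\mathcal A$ in polynomial time, and all their words have length less than $3n$. Moreover,
$$|T_0(\mathcal A)|\le kn(1+4\log d)+3n+c,\qquad |T_1(\mathcal A)|\le|T_0(\mathcal A)|+n(d-1).$$

**Proof.** Breadth-first search in the product of $H$ and $\mathcal A$ answers (Q3), and running $\mathcal A$ answers the other questions. As $B$ is prefix-closed, the words of $B\cup B\Sigma$ have length at most $n$. Every sample word is such a word, possibly followed by a suffix of a selected counterexample. This gives the length bound.

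Item 1 contributes at most $kn$ triples. A move to a non-default child at least halves the number of leaves below the current node, so item 2 contributes at most $kn\log d$. Step 5 is executed fewer than $n$ times, so item 3 contributes at most $2n$. Item 5 contributes $c$.

For item 4, let $s_\nu$ be the value of $s$ when the inner node $\nu$ is created. This node contributes at most $3s_\nu+1$ triples. In the *final* forest, mark one child of each inner node that has at most half of that node's leaves.

When $\nu$ is created, each of its children receives at least $s_\nu$ words of $K$. Later steps move these words only to descendants of that child. Hence $s_\nu$ is at most the number of $t\in B\Sigma$ whose final leaf $\tau(t)$ lies in the subtree of the marked child of $\nu$. A path from a root to a leaf contains at most $\log d$ marked nodes, so
$$\sum_\nu s_\nu\le kn\log d.$$
Item 4 therefore contributes at most $3kn\log d+n$ triples, and the first bound follows. The second holds because a leaf has at most $d-1$ tests above it. ∎

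**Lemma 5.** Let $S\supseteq T_0(\mathcal A)$ be consistent with $\mathcal A$. Then Grow, using (R1)–(R5), follows the exact run, and $\mathrm{Order}(H,S)$ is isomorphic to $\mathcal A$. If $S\supseteq T_1(\mathcal A)$, the guard never fails.

**Proof.** By consistency, every known value of $\operatorname{ans}$ is correct. Assume that the two runs agree up to some question. We check that it receives its true answer.

*(Q1).* Item 1 puts $t$ in $W_S$ and records its indifference to its representative, if it has one. No other element of $Z$ can receive the answer yes.

*(Q2).* If the value is unknown, then by item 2 the true answer leads to the default child.

*(Q3) and (Q4).* Every candidate accepted by the rule is a true candidate. By item 3, the least true candidate is accepted whenever one exists.

*(Q5).* If $|K|\le2s+1$, all values are known. Otherwise the longest known initial segment has at least $2s+1$ words, of which at most $s$ have the less frequent answer. Its majority is therefore the more frequent answer on $K$. All words with the less frequent answer have known values, so every unknown value is filled in correctly.

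By Lemma 3, Grow returns the transition system of $\mathcal A$. In the digraph built by Order, item 1 joins each state outside $Z$ to its representative in both directions. Item 5 supplies an arc for each cover pair. So every weak preference of $\mathcal A$ holds in $\mathrm{Order}(H,S)$, and Lemma 2 gives the converse.

Finally, suppose that $S\supseteq T_1(\mathcal A)$. Let $t$ enter $B$, and let $u$ be an earlier element. Item 1 places both in $W_S$; this includes $u=\epsilon$, because the first word processed is compared with $\epsilon$. If $t$ and $u$ end up in different trees, then $t\not\sim u$. Otherwise let $(y,z)$ be the test at their lowest common ancestor in the final forest. Then $ty,uy\in W_S$ and $ty\not\sim uy$. Words of different ranks lie in different components, so $t$ and $u$ are separated in both cases. ∎

**Lemma 6.** If $S$ is RF-characteristic for $\mathcal A$, then $\mathsf L_1$ returns $\mathcal A$ up to isomorphism, and $|B|\le n$ throughout both Grow and Fold.

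**Proof.** By Condition 4, indifferent words of $W_S$ lie in one component. Hence separated words reach different states of $\mathcal A$. Conversely, by Condition 2, words $w\in\mathrm{SP}$ and $x\in\mathrm{NU}$ that reach different states are separated. Both procedures keep $B$ pairwise separated, so $|B|\le n$.

We first observe that $\mathrm{Order}(H,S)$ is isomorphic to $\mathcal A$ whenever $H$ is the transition system of $\mathcal A$. By Lemma 2, it has no false weak preference and is consistent with $S$, hence with $S^\circ$. By Conditions 3 and 4, it then has every true weak preference.

Suppose that step 1 of Algorithm 2 produces the output. The rules may have given wrong answers along the way, but the output has at most $n$ states and is consistent with $S^\circ$. By Condition 2, the $n$ words of $\mathrm{SP}$ reach distinct states of $H$, and so they exhaust its states. By the same condition, each $x\in\mathrm{NU}$ must reach the same state of $H$ as the word $w\in\mathrm{SP}$ with $w\equiv x$. Thus $H$ is the transition system of $\mathcal A$, and the output is correct.

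Otherwise Fold is run, and it processes words in increasing order. We claim that when $t$ is processed, $B$ consists of the words of $\mathrm{SP}$ smaller than $t$. Given this, $t\in\mathrm{NU}\subseteq P_S$, so Fold does not fail. If $t\in\mathrm{SP}$, it is separated from all of $B$ and is added. If not, the word $w\in\mathrm{SP}$ with $w\equiv t$ is already in $B$, and it is the only element not separated from $t$. Since $\mathrm{SP}$ is prefix-closed, none of its words is skipped, and the claim follows by induction. So Fold returns the transition system of $\mathcal A$, and step 2 outputs $\mathcal A$. ∎

**Lemma 7.** A run of Grow, with or without the guard, or of Fold takes time $O(\bar nN\log N)$, where $\bar n$ is the final size of $B$. The same bound covers the subsequent call to Order and the consistency check.

**Proof.** *Lookups.* Build the trie of $W_S$ and the trie of its reversed words. For each factorization $w=xy$ of a sample word, store $w$ in a balanced search tree under the pair of trie nodes for $x$ and $y$. There are $O(N)$ entries. Store the triples in a second search tree.

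Apart from (R3), which scans $W_S$ directly, Grow looks up only words $xy$ in which $x\in B\cup B\Sigma$ and $y$ is empty or a suffix of a selected counterexample. The node of $x$ is kept with $x$. The nodes of all suffixes of a counterexample are found in one pass when it is selected. Each value of $\operatorname{ans}$ therefore costs $O(\log N)$.

*Grow.* Step 2 succeeds for at most $|W_S|$ words, each needing $O(\bar n)$ lookups. Steps 3–5 are executed at most $\bar n$ times, each time at cost $O(N\log N)$.

*Separation tests.* Two prefixes $x,x'$ are separated exactly when they lie in different components themselves, or when some pair $x\sigma,x'\sigma\in P_S$ is separated. Evaluate this recursion with memoization, always iterating over the children of the node that has fewer. Apart from recursive calls, a pair costs $O((1+\min(\deg x,\deg x'))\log N)$, where $\deg$ counts children in the trie.

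Let $B$ denote the final set. Every evaluated pair has the form $\{uy,vy\}$ with $u\in B$ and $v\in B\Sigma$. Each $x\in P_S\setminus B$ factors uniquely as $x=u_x\sigma_xy_x$, with $u_x\in B$ and $u_x\sigma_x\notin B$. Assign each evaluated pair to one of its nodes as follows.

- If both nodes are in $B$, choose either one.
- If $v\notin B$, choose $x=vy$. The other node lies in $By_x$.
- Otherwise $u,v\in B$. Read $y$ from both, and let $x$ be the node whose path leaves $B$ first, breaking ties arbitrarily. The other node lies in $B\sigma_xy_x$.

Each node receives at most $2\bar n$ pairs. Since $\sum_x(1+\deg x)=O(N)$, all separation tests together cost $O(\bar nN\log N)$. This covers the guard and Fold.

*Order.* Running the sample words through $H$, searching the digraph from each state, and checking the triples takes time $O(N+\bar n(\bar n+|S|))$. This is $O(\bar nN)$, because $\bar n\le m+1$. ∎

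We can now state the main result.

**Theorem 3.** The learners $\mathsf L_0$ and $\mathsf L_1$ run in polynomial time on all samples, and they return a consistent PDFA whenever one exists. Let $S$ be consistent with a canonical PDFA $\mathcal A$ with parameters $n,d,c$.

1. If $S$ is RF-characteristic for $\mathcal A$, **or** if $S\supseteq T_1(\mathcal A)$, then $\mathsf L_1$ returns $\mathcal A$ in time $O(nN\log N)$. Here
$$|T_1(\mathcal A)|\le kn(1+4\log d)+n(d+2)+c.$$
2. If $S\supseteq T_0(\mathcal A)$, then $\mathsf L_0$ returns $\mathcal A$ in time $O(nN\log N)$. Here
$$|T_0(\mathcal A)|\le kn(1+4\log d)+3n+c.$$

**Proof.** Correctness follows from Lemmas 5 and 6, and the sizes from Lemma 4. In each case $|B|\le n$ by Lemma 3 or Lemma 6, and step 3 of Algorithm 2 is not reached. Lemma 7 then gives the time bound.

On an arbitrary sample, $|B|\le m+1$ and the completed prefix tree has at most $m+2$ states, so the time is polynomial. Steps 1 and 2 check consistency explicitly. If some PDFA is consistent with $S$, copy its ranks onto the prefix tree, give the sink the rank of $\epsilon$, and drop unused ranks. The result is consistent with $S$, so by Lemma 2 the output of step 3 is too. ∎

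In particular, on any stream that eventually lists every true triple and no false one, both learners output $\mathcal A$ from some point on.

**Corollary 1.** Let $k\ge2$, $n\ge4$, $1\le d\le n$ and $0\le c\le n^2/4$. The optimal worst-case number of comparisons in a characteristic sample on $\mathcal C(n,k,d,c)$ is
$$\Theta\big(kn\log(2d)+nd+c\big)$$
for conservative learners, and
$$\Theta\big(kn\log(2d)+c\big)$$
for arbitrary learners. For arbitrary learners, the optimal number of letters, summed over all triples, is $\Theta(kn^2\log(2d)+cn)$. Polynomial-time learners attain all three bounds.

**Proof.** Theorems 1 and 2 give the lower bounds. Theorem 3 and the length bound of Lemma 4 give the upper bounds. ∎

## 6 Case Study

We trace the construction by hand on the running example of [14]. The alphabet is $\{a,b\}$, and the four states record the parities of the two letters. A word is blue if both counts are even, green if both are odd, and orange otherwise. Blue and green are incomparable, and both are preferred to orange.

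Step 2 of the exact run finds $B=Z=\{\epsilon,a,ab\}$ and collects
$$(\epsilon,a,1),\ (b,a,0),\ (aa,\epsilon,0),\ (ab,\epsilon,\perp),\ (aba,a,0),\ (abb,a,0).$$
The least counterexample is $ba$, which is green but reaches the state $\epsilon$. Since $w_1=aa\sim\epsilon$, step 4 gives $t=b$, $u=a$ and $y=a$. The test $(a,\epsilon)$ splits $K=\{a,b,aba,abb\}$ into $\{a,abb\}$ and $\{b,aba\}$. The new triples are
$$(ba,\epsilon,\perp),\ (abaa,\epsilon,\perp),\ (abba,\epsilon,0).$$
The transitions of the new state $b$ add $(ba,ab,0)$ and $(bb,\epsilon,0)$. No counterexample remains, and the second cover pair adds $(ab,a,1)$.

These twelve triples form both $T_0$ and $T_1$. Now add the correct comparison $(a^6,a^8,0)$. The algorithm of [14] creates a spurious fourth rank for these two blue words. By Theorem 3, both of our learners still return the target.

## 7 Conclusions and Future Work

We determined, up to constant factors, how many comparisons a characteristic sample for a PDFA must contain. The learner $\mathsf L_1$ covers every sample covered by the theorem of Rahmani and Fu, has a smaller time bound, tolerates additional correct data, and has optimal sample size among conservative learners. The term $nd$ is the cost of retaining their guarantee, and $\mathsf L_0$ avoids it.

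Our samples are chosen with knowledge of the target, and all comparisons are assumed to be correct. We make no claim about how quickly random comparisons come to include such a sample. That question, the treatment of erroneous answers, and the leading constants in Corollary 1 are left for future work.
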